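\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Permanent Memory in AMSGrad:\\
Nonconvergence and Exact Rates under Finite Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AMSGrad repairs Adam by never letting its denominator decrease, but its
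standard guarantees assume bounded stochastic gradients.  We determine its
behavior under finite variance alone.  For all momentum parameters and every
schedule \(\eta_t\propto t^{-a}\) with \(a\ge0\), including the original
choice \(a=1/2\), there is a smooth three-dimensional problem on which the
gradient stays bounded away from zero forever, with probability at least one
half.  For a fixed positive denominator offset, we characterize the
nonincreasing schedules that avoid this failure.  We also show that the best
worst-case gradient norm over all schedules is of exact order
\((M\log(1+T/M))^{-1/4}\), where \(M=(1-\beta_2)^{-1}\).  With \(\beta_2\)
fixed, optimally tuned AMSGrad needs \(\exp(\Theta(\delta^{-4}))\) steps to
reach gradient norm \(\delta\), where SGD needs \(O(\delta^{-4})\).
\end{abstract}

\section{Introduction}

AMSGrad replaces the second-moment average in Adam \cite{kingma} by its
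running maximum \cite{reddi}.  This removes the classical counterexamples to
Adam, and it gives gradient norm \(\widetilde O(T^{-1/4})\) on smooth
nonconvex problems with bounded stochastic gradients
\cite{chen,zhou,alacaoglu}.  SGD attains the optimal order \(T^{-1/4}\)
assuming only finite variance \cite{ghadimi,arjevani}.  We ask whether AMSGrad
converges under that assumption, and what rate the best stepsizes can achieve.

Our starting point is an observation of Kim \cite{kim}.  Finite variance
permits an outlier of size \(\sqrt M\) once in every \(M\) steps, and Adam
stores its square long enough to suppress the ordinary updates.  AMSGrad
stores it forever.  The relevant memory length at time \(t\) is then \(t\)
itself, and the denominator can be made to grow like \(\sqrt t\).

Larger steps could compensate for this growth if all coordinates shared it.
We pair the slowed coordinate with a second one whose denominator stays
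constant.  There, unbiased noise raises the objective by order \(\eta_t^2\)
per step.  Small steps cannot use up the initial gap, and larger steps
replenish it faster than the slowed coordinate descends.

Our first result bounds the positive normalized update of the slowed
coordinate.  Our second turns it into a lower bound in dimension three for
every bounded schedule.  Combined with an upper bound, it shows that a
nonincreasing schedule with a positive offset guarantees
\(\liminf_t\norm{\nabla f(x_t)}=0\) exactly when
\begin{equation}
 \sup_n\frac{\sum_{t\le n}\eta_t/\sqrt t}{1+\sum_{t\le n}\eta_t^2}=\infty.
 \label{eq:criterion}
\end{equation}
No power schedule satisfies this condition.  Our third result identifies the
optimal finite-horizon rate \((M\log(1+T/M))^{-1/4}\), uniformly in \(M\) and
\(T\).  We close with a comparison to Adam and the rates under other moment
assumptions.

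\paragraph{Related work.}
The closest result is due to Yang et al.\ \cite[Theorem~4]{yang}.  For the
scalar variant AMSGrad-norm with \(\eta_t\propto t^{-1/2}\), they use growth
of the running maximum to rule out every polynomial rate under finite
variance.  Their lower bounds tend to zero with the horizon and concern that
one schedule, so they decide neither convergence nor the effect of tuning.
Taniguchi et al.\ \cite{taniguchi} single out the bounded-noise assumption as
a weakness of the AMSGrad theory and avoid it by changing the algorithm.  We
know of no earlier nonconvergence theorem for AMSGrad with its original
schedule, and no earlier tight rate for it under finite variance.

The one-sided two-point oracle, the conditioning on the latest outlier, and
the crossing argument are adapted from \cite{kim}; a corridor mechanism also
appears in \cite{yu}.  For Adam with \(\beta_2=1-1/T\), constant steps, and
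infinite variance, Jin et al.\ \cite{jin} use shocks of probability
\(\Theta(1/t)\), and they drive the iterate uphill before a slow descent.
Their rate at finite variance is the optimal one.  Our one-dimensional uphill
construction is a discrete, multiscale form of B\"uttiker's ratchet
\cite{buttiker}.  Our high-dimensional one follows Drori and Shamir
\cite{drori} in using a fresh direction at each step.

\section{Effect of permanent memory}

\subsection{AMSGrad and the outlier oracle}

An instance consists of a function \(f:\R^d\to\R\), a starting point \(x_1\),
and an oracle \(G(x,\omega)\).  It belongs to \(\cC_d\) if \(\nabla f\) is
\(1\)-Lipschitz, \(f(x_1)-\inf f\le1\), and there are constants \(\sigma_i\)
such that, for all \(x\),
\begin{equation}
 \E G(x,\omega)=\nabla f(x),
 \qquad
 \E\abs{G_i(x,\omega)-\partial_if(x)}^2\le\sigma_i^2,
 \qquad
 \sum_i\sigma_i^2\le1.
 \label{eq:class}
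\end{equation}
In fixed dimension this is the usual bounded-variance assumption, up to a
constant.  Let \(\cC=\bigcup_d\cC_d\).

AMSGrad starts from \(m_0=v_0=\hat v_0=0\), receives \(g_t=G(x_t,\omega_t)\)
with i.i.d.\ \(\omega_t\), and updates coordinatewise:
\begin{align*}
 m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,
 &v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\\
 \hat v_t&=\max\{\hat v_{t-1},v_t\},
 &x_{t+1}&=x_t-\eta_t\frac{m_t}{\sqrt{\hat v_t}+\eps}.
\end{align*}
Here \(\beta_1,\beta_2\in[0,1)\) and \(\eps\ge0\).  As in \cite{reddi}, there
is no bias correction.  A \emph{schedule} is a deterministic sequence
\(\eta_t>0\).  Write
\[
 \rho=1-\beta_2,
 \qquad
 M=\rho^{-1},
 \qquad
 \pi_j=(1-\beta_1)\beta_1^j,
\]
so that \(m_t=\sum_{s\le t}\pi_{t-s}g_s\).  Positive constants \(c,C\) may
change from line to line.

Consider one coordinate with constant population gradient
\(\mu\in(0,1/16]\).  Let \(g_t=\mu+\xi_t\), where the \(\xi_t\) are
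independent and
\begin{equation}
 \xi_t=
 \begin{cases}
  -\sqrt t/8,&\text{with probability }2/(t+2),\\[1mm]
  1/(4\sqrt t),&\text{with probability }t/(t+2).
 \end{cases}
 \label{eq:noise}
\end{equation}
Then \(\E\xi_t=0\) and \(\E\xi_t^2=1/32\).  We call the negative value an
outlier and write \(u_t=m_t/(\sqrt{\hat v_t}+\eps)\) for this process.
Section~\ref{sec:instance} realizes the dependence on \(t\) by an oracle of
the form \(G(x,\omega)\).

\subsection{Scale calculation}

At time \(t\ge M\), the latest outlier typically has size of order
\(\sqrt t\), so \(\hat v_t\gtrsim t/M\).  A step then lowers the objective by
about \(\mu^2\eta_t\sqrt{M/t}\).  If another coordinate raises it by
\(\eta_t^2\), the net decrease is at most
\[
 \max_{\eta>0}\left(\mu^2\eta\sqrt{M/t}-\eta^2\right)=\frac{\mu^4M}{4t}.
\]
These amounts must add up to the unit gap before the slope can end.  For
\(T\gg M\) this suggests
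\[
 \boxed{\textnormal{sustainable gradient}\asymp\bigl(M\log(T/M)\bigr)^{-1/4}.}
\]

Let \(L_t\) be the time of the latest outlier in \(\{2,\ldots,t\}\), with
\(L_t=1\) if there is none.

\begin{theorem}[Positive update under permanent memory]
\label{thm:direction}
Under \eqref{eq:noise}, for every \(t\ge1\),
\begin{equation}
 (u_t)_+\le
 \frac{\mu+t^{-1/2}}{(1-\beta_1)\bigl(\eps+\frac1{16}\sqrt{L_t/M}\bigr)}.
 \label{eq:pathwise}
\end{equation}
For \(1\le s\le t\),
\begin{equation}
 \E L_t^{-1}\le\frac6t,
 \qquad
 0\le\Cov\bigl(L_s^{-1/2},L_t^{-1/2}\bigr)\le\frac{36s}{t^2}.
 \label{eq:age-moments}
\end{equation}
In particular, with \(C\) depending only on \(\beta_1\),
\begin{equation}
 \E(u_t)_+^2\le C(\mu^2+t^{-1})\min\{\eps^{-2},M/t\}.
 \label{eq:direction}
\end{equation}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:direction}}

\begin{proof}
An outlier at time \(s\) has \(\abs{g_s}\ge\sqrt s/16\), and
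\(\abs{g_1}\ge1/16\) for both outcomes.  Hence
\(\hat v_t\ge v_{L_t}\ge\rho L_t/256\).  Since \(t\le s(t-s+1)\) for
\(1\le s\le t\),
\[
 m_t\le\sum_{s\le t}\pi_{t-s}(\mu+s^{-1/2})
 \le\mu+t^{-1/2}\sum_{j\ge0}(j+1)\pi_j
 =\mu+\frac{t^{-1/2}}{1-\beta_1}.
\]
This proves \eqref{eq:pathwise}.  The law of the latest outlier is
\begin{equation}
 \Prb(L_t\le s)=\prod_{j=s+1}^t\frac j{j+2}
 =\frac{(s+1)(s+2)}{(t+1)(t+2)}\le\frac{6s^2}{t^2},
 \qquad
 \Prb(L_t=s)\le\frac{6s}{t^2}.
 \label{eq:age-law}
\end{equation}
The second bound gives \(\E L_t^{-1}\le6/t\).  For the covariance, write
\[
 L_t^{-1/2}=L_s^{-1/2}\mathbf 1\{L_t\le s\}+L_t^{-1/2}\mathbf 1\{L_t>s\}.
\]
The first indicator and the whole second term depend only on draws after time
\(s\).  The covariance therefore equals \(\Prb(L_t\le s)\Var(L_s^{-1/2})\),
which proves \eqref{eq:age-moments}.  Squaring \eqref{eq:pathwise} and taking
expectations gives \eqref{eq:direction}.
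\end{proof}

\subsection{Accumulated displacement}

Let \(I_k=\{2^k,\ldots,2^{k+1}-1\}\) for \(k\ge0\).  For \(n\ge0\) and
\(T\in\mathbb N\cup\{\infty\}\), define
\[
 b_k(n)=2^{-k/2}\sum_{t\in I_k,\,t\le n}\eta_t,
 \quad
 Q_n=\sum_kb_k(n)^2,
 \quad
 S_n=\sum_{t\le n}\frac{\eta_t}{\sqrt t},
 \quad
 \Lambda_T=\sup_{n<T}\frac{S_n}{1+Q_n}.
\]
Note that \(S_n\le\sum_kb_k(n)\le\sqrt2S_n\).

\begin{lemma}[Displacement bound]
\label{lem:displacement}
Suppose \(\Lambda_T<\infty\).  With probability at least \(3/4\),
\[
 \sum_{t\le n}\eta_t(u_t)_+
 \le C\bigl(1+\mu(1+\Lambda_T)\bigr)(1+Q_n)
 \qquad\text{for every }n<T,
\]
where \(C\) depends only on \(\beta_1,\beta_2\).
\end{lemma}

\begin{proof}
Let \(X_k=(2^k/L_{2^k})^{1/2}\) and \(Z_n=\sum_kb_k(n)X_k\).  By
\eqref{eq:age-moments},
\[
 \E X_k^2\le6,
 \qquad
 \Cov(X_j,X_k)\le36\cdot2^{-3\abs{j-k}/2}.
\]
Since \(L_t\) is nondecreasing, \eqref{eq:pathwise} gives
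\((u_t)_+\le C(\mu+2^{-k/2})2^{-k/2}X_k\) on \(I_k\).  By Cauchy--Schwarz,
\[
 \sum_{t\le n}\eta_t(u_t)_+
 \le C\mu Z_n+C\sqrt{Q_n}\Bigl(\sum_{k\ge0}2^{-k}X_k^2\Bigr)^{1/2}.
\]
The last series has mean at most \(12\), so it is at most \(96\) with
probability at least \(7/8\).

We also have \(\E Z_n\le4\Lambda_T(1+Q_n)\) and \(\Var Z_n\le108Q_n\) for
\(n<T\).  Fix \(i\ge0\).  For each \(n<T\) with \(2^i\le1+Q_n<2^{i+1}\),
Chebyshev's inequality gives
\[
 \Prb\bigl(Z_n>(8\Lambda_T+60)2^i\bigr)\le0.06\cdot2^{-i}.
\]
These events increase with \(n\), so their union obeys the same bound.
Summing over \(i\) shows that, with probability at least \(7/8\),
\(Z_n\le(8\Lambda_T+60)(1+Q_n)\) for all \(n<T\).
\end{proof}

\section{From the directional bound to nonconvergence}

\subsection{Hard instance}
\label{sec:instance}

The instance has a corridor of slope \(\mu\) whose length is controlled by
other coordinates.  A \emph{reservoir} on \(\R^{d-2}\) consists of a function
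\(R\ge1/2\) with \(R(0)\le3/4\) and \((1/8)\)-Lipschitz gradient, together
with centered noises \(\zeta_t(z,\omega)\) satisfying
\(\abs{\zeta_{t,i}}\le\sigma_i\) and \(\sum_i\sigma_i^2\le1/2\).  Its
trajectory \(z_t\) is the AMSGrad run from \(z_1=0\) with gradients
\(\nabla R(z_t)+\zeta_t(z_t,\omega_t)\).

Given a reservoir, write \(x=(z,y,w)\in\R^d\) and define
\begin{equation}
 f(x)=R(z)\,\varphi\!\left(\frac{\mu y}{R(z)}\right)+\frac1{4(1+e^{-w})},
 \qquad
 \varphi(r)=
 \begin{cases}
  \frac14,&r\le-1,\\[1mm]
  \frac14+(1+r)^2,&-1\le r\le-\frac12,\\[1mm]
  1+r,&r\ge-\frac12.
 \end{cases}
 \label{eq:instance}
\end{equation}
Start at \(x_1=0\).  The coordinate \(w\) serves as a clock.  It receives its
exact partial derivative, which is positive and depends only on \(w\), so its
iterates form a deterministic sequence \(w_1>w_2>\cdots\).  The oracle is
\begin{equation}
 G(x,\omega)=\nabla f(x)+
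 \begin{cases}
  \bigl(\zeta_t(z,\omega),\xi_t(\omega),0\bigr),&\text{if }w=w_t\text{ for some }t,\\
  0,&\text{otherwise},
 \end{cases}
 \label{eq:oracle}
\end{equation}
where \(\zeta_t\) and \(\xi_t\) use independent parts of \(\omega\).

\subsection{Stepsize scaling}

Descent along the corridor costs about \(\mu^2S_n\) by time \(n\).  We will
build a reservoir on \(\R\) whose height is at least of order \(1+Q_n\).  The
two balance when \(\mu^2\asymp1/\Lambda_T\).

\begin{theorem}[Lower bound in dimension three]
\label{thm:three}
Fix \(\beta_1,\beta_2\in[0,1)\), \(\eps\ge0\), and \(\bar\eta>0\).  There is
\(c>0\), depending only on these parameters, with the following property.  For
every schedule with \(\eta_t\le\bar\eta\) and every
\(T\in\mathbb N\cup\{\infty\}\) with \(\Lambda_T<\infty\), some instance in
\(\cC_3\) satisfies
\[
 \Prb\left(\norm{\nabla f(x_t)}\ge\frac c{\sqrt{1+\Lambda_T}}
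 \text{ for every }t\le T\right)\ge\frac12.
\]
\end{theorem}

\subsection{Crossing bound}

\begin{lemma}[Crossing a moving boundary]
\label{lem:crossing}
The instance \eqref{eq:instance}--\eqref{eq:oracle} belongs to \(\cC_d\).  Its
iterates satisfy \(\norm{\nabla f(x_t)}\ge\mu\) for all \(t\le T\) on the
event
\begin{equation}
 \mu\sum_{t\le n}\eta_t(u_t)_+\le\frac12R(z_{n+1})
 \qquad\text{for every }n<T,
 \label{eq:survival}
\end{equation}
where the reference processes \(u_t\) and \(z_t\) use the same draws
\(\omega_t\).
\end{lemma}

\begin{proof}
We have \(f\ge0\) and \(f(0)\le7/8\), and \eqref{eq:class} holds by
construction.  Let \(F(z,y)\) be the first term of \(f\), and put
\(r=\mu y/R\) and \(a=(-r\nabla R,\mu)\).  The gradient
\[
 \nabla F=\bigl((\varphi(r)-r\varphi'(r))\nabla R,\ \mu\varphi'(r)\bigr)
\]
is locally Lipschitz, and almost everywhere
\[
 \nabla^2F=(\varphi(r)-r\varphi'(r))
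 \begin{pmatrix}\nabla^2R&0\\0&0\end{pmatrix}
 +\frac{\varphi''(r)}R\,aa^\top.
\]
Here \(\abs{\varphi-r\varphi'}\le1\) and \(0\le\varphi''\le2\), with
\(\varphi''=0\) for \(\abs r>1\).  Since \(R\) is nonnegative and
\((1/8)\)-smooth, \(\norm{\nabla R}^2\le R/4\).  Thus
\(\norm{\nabla^2F}\le\frac18+\frac12+4\mu^2\le1\).  The clock term is
\(1\)-smooth in a separate variable, so \(f\) is \(1\)-smooth.

In the corridor \(\mu y\ge-R(z)/2\), we have \(\nabla F=(\nabla R,\mu)\).  The
algorithm therefore follows the reference processes up to its first query
outside the corridor.  Along these processes
\(y_{n+1}=-\sum_{t\le n}\eta_tu_t\), so \eqref{eq:survival} excludes such a
query up to time \(T\).
\end{proof}

\subsection{A one-dimensional reservoir}

We use a tilted periodic landscape.  Noise carries the iterate over each
barrier.  It is switched off on the following downhill stretch, which prevents
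a return.

\begin{lemma}[Ratchet]
\label{lem:ratchet}
Fix \(\beta_1,\beta_2,\eps,\bar\eta\).  There is \(c>0\) such that every
schedule with \(\eta_t\le\bar\eta\) admits a reservoir on \(\R\) with
\[
 \Prb\bigl(R(z_{n+1})\ge c(1+Q_n)\text{ for every }n\ge0\bigr)\ge\frac34.
\]
\end{lemma}

\begin{proof}
Write \(\beta=\beta_1\).  Constants depend only on the four fixed parameters.

\emph{Step 1: a constant denominator.}
We take \(R=\frac34+\lambda h\), where \(0<\lambda\le\sqrt\rho/20\).  The
function \(h\) will satisfy \(h(0)=0\), \(h\ge-5\), and \(\abs{h'}\le1\), with
\(h'\) being \(1\)-Lipschitz.  The first stochastic gradient is \(\pm1/2\),
with probabilities that make it unbiased.  All later ones will have magnitude
at most \(2\lambda\le\sqrt\rho/2\).  This defines a reservoir, and
\(\hat v_t=\rho/4\) for every \(t\).

For the rest of the proof, divide \(g_t\) and \(m_t\) by \(\lambda\).  Then
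\[
 z_{t+1}=z_t-\gamma_tm_t,
 \qquad
 \gamma_t=\frac{\lambda\eta_t}{\sqrt\rho/2+\eps},
 \qquad
 \abs{g_t}\le\frac1{2\lambda}.
\]
Fix \(\lambda\), independently of the schedule, so that
\(\gamma_t\le\bar\gamma:=((1-\sqrt\beta)/28)^2\).  Note that
\(\bar\gamma\le1-\beta\).  The \emph{mass} of a set of times is the sum of
\(\gamma_t\) over it.  Define
\[
 \Gamma_t=\sum_{j\ge0}\pi_j\gamma_{t+j}\le\bar\gamma,
 \qquad
 \tilde z_t=z_t-\frac\beta{1-\beta}\Gamma_tm_{t-1}.
\]
The identity \(\Gamma_t=(1-\beta)\gamma_t+\beta\Gamma_{t+1}\) gives
\(\tilde z_{t+1}=\tilde z_t-\Gamma_tg_t\).  By telescoping, it shows that the
sum of \(\Gamma_t\) over an interval differs from the mass by at most one.  It
also gives \(\beta^{t-s}\Gamma_t\le\Gamma_s\) for \(s\le t\), whence
\begin{equation}
 \Gamma_t\sum_{s\le t}\beta^{t-s}\frac7{\sqrt{\Gamma_s}}
 \le\frac{7\sqrt{\bar\gamma}}{1-\sqrt\beta}=\frac14.
 \label{eq:lag}
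\end{equation}

\emph{Step 2: rounds, landscape, and noise.}
Let \(B\ge2000\) be a constant chosen in Step~4.  Scan each \(I_k\) from the
left, and cut off successive shortest intervals of mass at least
\(2^jB2^{k/3}\), for \(j=0,1,\ldots\).  Discard the unfinished remainder.  List
these \emph{rounds} in time order as \(J_1,J_2,\ldots\).  If
\(J_i\subseteq I_{k_i}\) has mass \(a_i\), set
\[
 \ell_i=\frac1{36}\sqrt{a_i2^{-k_i}},
 \qquad
 K_i=\lfloor a_i/2000\rfloor\ge1.
\]
Then
\begin{equation}
 \frac B{a_i}\le2^{-k_i/3}\le\ell_i\le1,
 \qquad
 \sum_i\frac1{a_i}\le\frac{10}B.
 \label{eq:rounds}
\end{equation}
If there are finitely many rounds, set \(\ell_i=K_i=1\) for the remaining
indices.

Let \(q(r)=\max\{-1,\min\{1,\dist(r,16\mathbb Z)-3\}\}\).  Its integral over a
period is \(4\), and \(\int_0^rq\ge-3\) for \(r\ge0\).  Put
\[
 \alpha_1=1,
 \qquad
 \alpha_i'=\alpha_i+16K_i\ell_i,
 \qquad
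 \alpha_{i+1}=\alpha_i'+\ell_i+\ell_{i+1}.
\]
By \eqref{eq:rounds}, \(\alpha_i\to\infty\).  On the \(i\)-th \emph{ratchet}
\([\alpha_i,\alpha_i']\), set
\[
 h'(z)=\ell_i\,q\bigl((z-\alpha_i)/\ell_i\bigr).
\]
On the \emph{ramp} \([\alpha_i',\alpha_{i+1})\), interpolate \(h'\) linearly
from \(-\ell_i\) to \(-\ell_{i+1}\).  For \(z<\alpha_1\), set \(h'=-\ell_1\).

A point of ratchet \(i\) is \emph{hot} if
\(\dist((z-\alpha_i)/\ell_i,16\mathbb Z)>2\).  At its other points
\(h'=-\ell_i\).  A time \(t\in J_i\) is \emph{good} if
\(\Gamma_t\ge36\ell_i^2\).  Time \(1\) lies in no round.  If \(t\in J_i\) is
good and \(z_t\) is a hot point of ratchet \(i\), let
\[
 g_t=h'(z_t)\pm6\ell_i/\sqrt{\Gamma_t}
\]
with a fair sign.  At all other times \(t\ge2\), let \(g_t=h'(z_t)\).  Thus
\(\abs{g_t}\le2\) for \(t\ge2\), and
\begin{equation}
 \abs{g_t}\le7\ell_i/\sqrt{\Gamma_t}
 \qquad\text{whenever }z_t\in[\alpha_i,\alpha_i'].
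 \label{eq:local-gradient}
\end{equation}

\emph{Step 3: after reaching \(\alpha_i\) or \(\alpha_i'\), the iterate never
falls below it.}
Suppose step \(t\) is the first to cross one of the points \(\alpha_i\) from
right to left, and choose \(i\) with \(z_t\in[\alpha_i,\alpha_{i+1})\).  Let
\(r,\ldots,t\) be the maximal run of times ending at \(t\) with \(m_s>0\).
Then \(m_{r-1}\le0\), \(g_r>0\), and \(z_r,\ldots,z_t\) all lie in
\([\alpha_i,\alpha_{i+1})\).

Let \(t'\) be the last time of the run with \(g_{t'}>0\).  Positive gradients
in this interval occur only at hot points, so \(z_{t'}\ge\alpha_i+2\ell_i\).
For \(t'\le s\le t\) we have \(m_s\le\beta^{s-t'}m_{t'}\).  By \eqref{eq:lag}
and \eqref{eq:local-gradient},
\[
 z_{t'}-z_{t+1}
 \le\frac{\Gamma_{t'}m_{t'}}{1-\beta}
 \le\Gamma_{t'}\sum_{s=r}^{t'}\beta^{t'-s}(g_s)_+
 \le\frac{\ell_i}4.
\]
This contradicts \(z_{t+1}<\alpha_i\).

A ramp can therefore be entered only from the left, with negative momentum.
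On the ramp before ratchet \(i\ge2\), we have \(g_t\le-\underline\ell\), where
\(\underline\ell=\min\{\ell_{i-1},\ell_i\}\).  At the \(j\)-th step there,
\(m_t\le-(1-\beta^j)\underline\ell\).  The iterate keeps moving right, which
proves the claim for the points \(\alpha_i'\).

The ramp has length at most two, so the times spent on it have mass at most
\(2+2/\underline\ell\).  The same calculation applies to the half-line
\(z<\alpha_1\), where \(g_1\) contributes total displacement at most
\(1/(2\lambda)\), and gives mass at most \(C/\ell_1\).  Since
\(k_{i-1}\le k_i\), \eqref{eq:rounds} bounds these masses by \(Ca_i/B\), with
\(C\) independent of \(B\).

\emph{Step 4: all rounds succeed.}
Round \(i\) \emph{succeeds} if the iterate is at least \(\alpha_i'\) after its
last step.  Condition on a history before \(J_i\) in which all earlier rounds
succeeded, and drop the index \(i\).  Let \(t_0\) be the first time in \(J\)
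with \(z_{t_0}\ge\alpha\).  It is determined by this history, since no noise
is added in \(J\) before \(t_0\).  Let \(t_1=t_0+j_0\), where \(j_0\ge0\) is
the least integer with \(\beta^{j_0+1}\le\lambda\ell/2\).  Then
\(j_0\le C/\ell\), and by Step~3 the part of \(J\) before \(t_1\) has mass at
most \(Ca/B\).  For large \(B\), both times lie in \(J\) and
\[
 \sum_{t\in J,\,t\ge t_1}\Gamma_t\ge\frac a2.
\]

Stop the process when \(z_t\ge\alpha'\), since success is then certain.  Before
stopping, and for \(t\ge t_1\),
\[
 \abs{\tilde z_t-z_t}
 \le\Gamma_t\sum_{s<t}\beta^{t-s}\abs{g_s}\le\frac\ell2.
\]
Indeed, the terms \(s<t_0\) contribute at most
\(\beta^{j_0+1}/(2\lambda)\le\ell/4\), and \eqref{eq:lag} and
\eqref{eq:local-gradient} bound the rest.  Set
\(U_t=(\tilde z_t-\alpha)/\ell\).  Its increment is \(-\Gamma_tg_t/\ell\),
which has magnitude at most \(7\sqrt{\Gamma_t}\le1/4\).

Let \(V'\) be continuous and \(16\)-periodic, equal to \(r+1\) on \([1,15]\),
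and linear on \([-1,1]\).  Then \(2\le V'\le16\).  Let \(V\) be a primitive,
and consider the increment \(V(U_{t+1})-V(U_t)\).
\begin{itemize}
\item If \(z_t\) is not hot, then \(g_t=-\ell\) and the increment is at least
\(2\Gamma_t\).
\item If \(z_t\) is hot and \(t\) is good, then \(V''=1\) between \(U_t\) and
\(U_{t+1}\).  The conditional mean increment is at least
\(-16\Gamma_t+\frac12\cdot36\Gamma_t=2\Gamma_t\).
\item Otherwise \(\abs{g_t}\le\ell\), and the increment is at least
\(-16\Gamma_t\).
\end{itemize}
The sum of \(\Gamma_t\) over times that are not good is at most
\(36\ell^22^k=a/36\).  If the round fails, the conditional mean increments
therefore add up to at least \(a-18a/36=a/2\).  But then \(U_t\) remains in
\([-\frac12,16K+\frac12]\), so \(V(U_t)\) increases by at most
\(16(16K+1)\le a/4\).  The martingale part must be at most \(-a/4\).

The stopped martingale has variance at most \(112^2(a+1)\).  By Chebyshev's
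inequality, the round fails with probability at most \(C/a\), for an absolute
constant \(C\).  By \eqref{eq:rounds}, we can fix \(B\) so that all rounds
succeed with probability at least \(3/4\).

\emph{Step 5: the height gained.}
We have \(h(\alpha_1)\ge-1\).  Ratchet \(i\) gains \(4K_i\ell_i^2\) and never
dips more than \(3\) below its initial height.  The next ramp loses at most
\(\ell_i^2+\ell_{i+1}^2\).  Hence \(h\ge-5\) everywhere, and
\[
 h(z)\ge-5+2\sum_{j\le i}K_j\ell_j^2
 \qquad\text{for }z\ge\alpha_i'.
\]
When all rounds succeed, Step~3 gives
\[
 R(z_{n+1})\ge\frac12+c\sum_{i:\,J_i\subseteq[1,n]}a_i^22^{-k_i}.
\]
The target masses double within \(I_k\).  The mass of \(I_k\cap[1,n]\) is thus
at most eight times that of its last completed round, or at most \(B2^{k/3}\)
if there is none.  Since \(\gamma_t\) is a fixed multiple of \(\eta_t\) and
\(\sum_k2^{-k/3}<\infty\),
\[
 Q_n\le C\Bigl(1+\sum_{i:\,J_i\subseteq[1,n]}a_i^22^{-k_i}\Bigr).
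\]
The last two displays prove the lemma.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Use the reservoir of Lemma~\ref{lem:ratchet} and
\(\mu=\kappa(1+\Lambda_T)^{-1/2}\), with \(\kappa\le1/16\).  With probability
at least \(1/2\), the events in Lemmas~\ref{lem:displacement}
and~\ref{lem:ratchet} both hold.  For a sufficiently small constant
\(\kappa\), they imply
\[
 \mu\sum_{t\le n}\eta_t(u_t)_+
 \le C(\kappa+\kappa^2)(1+Q_n)\le\frac12R(z_{n+1})
\]
for all \(n<T\).  Apply Lemma~\ref{lem:crossing}.
\end{proof}

\begin{corollary}[Nonconvergence]
\label{cor:nonconvergence}
Let \(\beta_1,\beta_2\in[0,1)\) and \(\eps\ge0\).  If a nonincreasing schedule
violates \eqref{eq:criterion}, there are \(\mu>0\) and an instance in
\(\cC_3\) with
\[
 \Prb\Bigl(\inf_{t\ge1}\norm{\nabla f(x_t)}\ge\mu\Bigr)\ge\frac12.
\]
This applies to \(\eta_t=\eta_1t^{-a}\) for every \(\eta_1>0\) and \(a\ge0\).
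\end{corollary}

\begin{proof}
For \(k\ge1\) with \(2^k\le n\), every step in \(I_k\) is at most the average
step in \(I_{k-1}\).  Hence \(\sum_{t\in I_k}\eta_t^2\le2b_{k-1}(n)^2\), and
\(\sum_{t\le n}\eta_t^2\le3Q_n\).  Failure of \eqref{eq:criterion} thus gives
\(\Lambda_\infty<\infty\), and Theorem~\ref{thm:three} applies.  For a power
schedule, \(S_n\) is bounded if \(a>1/2\), and
\(\eta_t/\sqrt t\le\eta_t^2/\eta_1\) if \(a\le1/2\).
\end{proof}

\begin{remark}
The objective is nonconvex, and the instance depends on the hyperparameters
and the schedule.  The noise depends on the query point, as \eqref{eq:class}
allows.  We make no claim for the smaller classes in which \(f\) is convex or
each sample gradient is uniformly Lipschitz.
\end{remark}

\section{Matching upper bound}

Let \(H_n=1+\sum_{t\le n}\eta_t^2\) and \(\eta_*=(1-\beta_1)\eps/16\).

\begin{proposition}[Weighted stationarity]
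\label{prop:upper}
Let \(\eps>0\) and \(\eta_t\le\eta_*\) for all \(t\).  For every instance in
\(\cC\) and every \(n\),
\begin{equation}
 \sum_{t\le n}\nu_t\,\E\norm{\nabla f(x_t)}
 \le C\Bigl(H_n\sum_{t\le n}\nu_t\Bigr)^{1/2},
 \qquad
 \nu_t=\frac{\eta_t}{\sqrt{H_n+t/M}},
 \label{eq:upper}
\end{equation}
where \(C\) depends only on \(\beta_1,\eps\).  If \(\eta_t\le\eta_*\) holds
only eventually, \eqref{eq:upper} holds with some \(C\) independent of \(n\).
\end{proposition}

Monotonicity of the denominator makes the normalization bias telescope.  A
stopping argument then replaces the usual bound on the gradients.

\begin{proof}
Write \(\nabla_t=\nabla f(x_t)\), and let \(\E_t\) denote expectation given
\(\omega_1,\ldots,\omega_{t-1}\).  Since \(\eps>0\), induction shows that each
\(x_t\) and \(g_t\) is square integrable.  For \(\theta\in(0,\infty]\), let
\(\tau\) be the first \(t\) with \(f(x_t)-\inf f>\theta\).  Let \(D_t\) be the
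diagonal matrix with entries
\[
 d_{t,i}=\frac{\mathbf 1\{t<\tau\}}{\sqrt{\hat v_{t,i}}+\eps}\in[0,1/\eps].
\]
They are nonincreasing in \(t\ge0\).  Define
\[
 Y_t=\sum_{s\le t}\pi_{t-s}\langle\nabla_s,D_t\nabla_s\rangle,
 \qquad
 Z_t=\sum_{s\le t}\pi_{t-s}\norm{D_tg_s}^2,
 \qquad
 \Delta_t=\eta_t\norm{D_tm_t}.
\]
Then \(\Delta_t^2\le\eta_t^2Z_t\) and \(\E Z_t\le2\E Y_t/\eps+2/\eps^2\).

Fix \(s\le t\) and a coordinate \(i\), and put \(\bar d=\E_sd_{t,i}\).  Since
\(0\le d_{t,i}\le d_{s-1,i}\), the conditional variance of \(d_{t,i}\) is at
most \(\bar d(d_{s-1,i}-\bar d)\).  Unbiasedness and Cauchy--Schwarz give
\begin{align*}
 \E_s[\nabla_{s,i}d_{t,i}g_{s,i}]
 &\ge\bar d\,\nabla_{s,i}^2
 -\abs{\nabla_{s,i}}\sigma_i\sqrt{\bar d(d_{s-1,i}-\bar d)}\\
 &\ge\frac12\bar d\,\nabla_{s,i}^2-\frac12\sigma_i^2(d_{s-1,i}-\bar d).
\end{align*}
For each lag \(j=t-s\), we have
\(\sum_t(d_{t-j-1,i}-d_{t,i})\le(j+1)/\eps\).  Summing yields
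\begin{equation}
 \E\sum_{s\le t\le n}\eta_t\pi_{t-s}\langle\nabla_s,D_tg_s\rangle
 \ge\frac12\sum_{t\le n}\eta_t\E Y_t-\frac{\sup_t\eta_t}{2\eps(1-\beta_1)}.
 \label{eq:bias}
\end{equation}

Smoothness gives
\[
 f(x_{(n+1)\wedge\tau})\le f(x_1)
 -\sum_{s\le t\le n}\eta_t\pi_{t-s}\langle\nabla_t,D_tg_s\rangle
 +\frac12\sum_{t\le n}\Delta_t^2.
\]
For \(t<\tau\), we have
\(\norm{\nabla_t-\nabla_s}\le\sum_{r=s}^{t-1}\Delta_r\).  By Cauchy--Schwarz,
replacing \(\nabla_t\) with \(\nabla_s\) above costs at most
\[
 \Bigl(\sum_jj^2\pi_j\sum_{r\le n}\Delta_r^2\Bigr)^{1/2}
 \Bigl(\sum_{t\le n}\eta_t^2Z_t\Bigr)^{1/2}
 \le\frac{\sqrt2}{1-\beta_1}\sum_{t\le n}\eta_t^2Z_t.
\]
The two quadratic errors have total mean at most
\[
 \frac4{1-\beta_1}\sum_{t\le n}\eta_t^2
 \left(\frac{\E Y_t}\eps+\frac1{\eps^2}\right).
\]
Combining this with \eqref{eq:bias} and \(\eta_t\le\eta_*\), we obtain
\begin{equation}
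 \E\bigl[f(x_{(n+1)\wedge\tau})-\inf f\bigr]
 +\frac14\sum_{t\le n}\eta_t\E Y_t\le CH_n.
 \label{eq:energy}
\end{equation}
Finitely many steps above \(\eta_*\) add a constant independent of \(n\) and
\(\theta\), because \(Y_t\le\max_{s\le t}\norm{\nabla_s}^2/\eps\).

By \eqref{eq:energy}, \(\Prb(\tau\le n)\le CH_n/\theta\).  Since
\(\norm{\nabla f}^2\le2(f-\inf f)\), integrating this tail gives
\(\E\max_{t\le n}\norm{\nabla_t}\le C\sqrt{H_n}\).  Moreover,
\[
 \hat v_{t,i}\le2\max_{s\le t}\norm{\nabla_s}^2
 +2\rho\sum_{s\le t}\norm{g_s-\nabla_s}^2.
\]
Thus \(W_t=\eps+\max_i\sqrt{\hat v_{t,i}}\) satisfies
\(\E W_t\le C\sqrt{H_n+t/M}\) for \(t\le n\).  Now take \(\theta=\infty\), so
that \(Y_t\ge(1-\beta_1)\norm{\nabla_t}^2/W_t\).  For any deterministic
weights \(\nu_t\ge0\), Cauchy--Schwarz and \eqref{eq:energy} give
\begin{equation}
 \sum_{t\le n}\nu_t\,\E\norm{\nabla_t}
 \le C\Bigl(H_n\sum_{t\le n}\frac{\nu_t^2\,\E W_t}{\eta_t}\Bigr)^{1/2}.
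 \label{eq:weights}
\end{equation}
The stated weights give \eqref{eq:upper}.
\end{proof}

\begin{corollary}[Schedule criterion]
\label{cor:criterion}
Let \(\beta_1,\beta_2\in[0,1)\) and \(\eps>0\), and let the schedule be
nonincreasing.  Then \(\liminf_t\norm{\nabla f(x_t)}=0\) almost surely on
every instance in \(\cC\) if and only if \eqref{eq:criterion} holds.
\end{corollary}

\begin{proof}
Necessity is Corollary~\ref{cor:nonconvergence}.  If \eqref{eq:criterion}
holds, then \(\eta_t\to0\), since otherwise \(H_n\) grows linearly while
\(S_n=O(\sqrt n)\).  So Proposition~\ref{prop:upper} applies.  Keeping only
the terms \(t\ge H_n\) gives
\[
 \Omega_n:=\sum_{t\le n}\nu_t\ge\frac{S_n-2\eta_1\sqrt{H_n}}{\sqrt2}.
\]
Hence \(\Omega_n/H_n\to\infty\) along a subsequence.  Along it, for every
fixed \(t_0\),
\[
 \E\inf_{t\ge t_0}\norm{\nabla f(x_t)}
 \le\frac{C\sqrt{H_n\Omega_n}}{\Omega_n-t_0\eta_1}\longrightarrow0.
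 \qedhere
\]
\end{proof}

For example, \(\eta_t=(t\log(t+1))^{-1/2}\) satisfies the criterion, although
\(t^{-1/2}\) and all faster powers do not.

\section{Horizon-dependent rates}

We now allow the schedule to depend on \(T\) and \(\beta_2\), with no bound on
its size.  The analogue of the sample size is
\[
 N=\sum_{t=1}^T\min\{1,M/t\}\asymp M\log(1+T/M).
\]

\begin{theorem}[Exact rate]
\label{thm:rate}
Fix \(\beta_1\in[0,1)\) and \(\eps>0\).  There are \(c,C>0\) such that, for
all \(\beta_2\in[0,1)\) and \(T\in\mathbb N\),
\begin{equation}
 cN^{-1/4}\le
 \inf_{(\eta_t)}\ \sup_{\cC}\ \E\min_{t\le T}\norm{\nabla f(x_t)}
 \le CN^{-1/4}.
 \label{eq:rate}
\end{equation}
The upper bound is attained by \(\eta_t=\eta_*\sqrt{\min\{1,M/t\}/N}\).
\end{theorem}

\begin{proof}
The stated schedule has \(\eta_t\le\eta_*\), \(H_T=1+\eta_*^2\), and
\(\sum_{t\le T}\nu_t\ge c\sqrt N\).  Proposition~\ref{prop:upper} gives the
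upper bound.

For the lower bound, fix any schedule and a power of two \(r\ge T\).  A
Hadamard matrix provides orthonormal \(e_1,\ldots,e_T\in\R^r\) with entries
\(\pm r^{-1/2}\).  Let \(\chi\) be even, with \(\chi(0)=0\) and
\(\chi'(a)=\min\{a,(1-a)_+\}\) for \(a\ge0\).  Define a reservoir by
\[
 R(z)=\frac12+\frac18\sum_{s\le T}\delta_s^2\,
 \chi\!\left(\frac{\langle z,e_s\rangle}{\delta_s}\right),
 \qquad
 \delta_s=\frac{(1-\beta_1)\eta_s}{2(1+\eps)},
\]
with noise \(\zeta_t=\pm e_t/2\) of fair sign for \(t\le T\), and no noise
afterwards.

Suppose \(t\le T\) and \(\nabla R\) vanishes at \(z_1,\ldots,z_t\).  Then all
coordinates of \(\hat v_t\) equal \((1-\beta_2^t)/(4r)\).  The first \(t\)
updates are therefore momentum steps with scalar stepsizes at least
\(\eta_s/(1+\eps)\).  It follows that
\(\abs{\langle z_{t+1},e_s\rangle}\ge\delta_s\) for \(s\le t\) and
\(\langle z_{t+1},e_s\rangle=0\) for \(s>t\), so \(\nabla R(z_{t+1})=0\).  By
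induction, for \(n<T\),
\[
 R(z_{n+1})=\frac12+\frac1{32}\sum_{s\le n}\delta_s^2\ge cH_n.
\]

Put \(A=\sum_{t\le T}(u_t)_+^2\).  By \eqref{eq:direction} and
Cauchy--Schwarz,
\[
 \E A\le C(\mu^2N+\sqrt N),
 \qquad
 \mu\sum_{t\le n}\eta_t(u_t)_+\le\mu\sqrt A\,H_n
 \quad(n<T).
\]
Take \(\mu=\kappa N^{-1/4}\), so that \(\E[\mu^2A]\le C(\kappa^4+\kappa^2)\).
For a small constant \(\kappa\), Markov's inequality gives
\eqref{eq:survival} with probability at least \(1/2\).
Lemma~\ref{lem:crossing} completes the proof.
\end{proof}

For fixed \(\beta_2\), the rate is \((\log T)^{-1/4}\).  Among schedules with
a fixed upper bound, three dimensions already force this order: Cauchy--Schwarz
gives \(\Lambda_T\le\sqrt{1+\log_2T}\) in Theorem~\ref{thm:three}.  For
\(M=T^s\) with fixed \(s\in(0,1)\), the rate is
\(T^{-s/4}(\log T)^{-1/4}\).  AMSGrad matches SGD exactly when \(M\gtrsim T\).
The running maximum is responsible for this requirement.

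\begin{proposition}[Comparison with Adam]
\label{prop:adam}
Let \(\beta_1=0\), \(\eps>0\), and \(M\ge\sqrt T\), and replace \(\hat v_t\)
by \(v_t\).  There are \(\eta_0,C>0\), depending only on \(\eps\), such that
the step \(\eta=\eta_0/\sqrt T\) gives
\(\frac1T\sum_{t\le T}\E\norm{\nabla f(x_t)}\le CT^{-1/4}\) on every instance
in \(\cC\).
\end{proposition}

At \(M=\sqrt T\), Adam is thus optimal, while no schedule takes AMSGrad with
the same \(\beta_1,\beta_2,\eps\) below order \(T^{-1/8}(\log T)^{-1/4}\).

Finite variance is also the critical moment assumption.  For \(p>1\), define
\(\cC_d^p\) and \(\cC^p\) by replacing the middle condition in
\eqref{eq:class} with \(\E\abs{G_i-\partial_if}^p\le\sigma_i^p\).

\begin{corollary}[Other moments]
\label{cor:moments}
Fix \(\beta_1,\beta_2\in[0,1)\), \(\eps>0\), and \(p\in(1,\infty)\).  Over
\(\cC^p\), the middle quantity in \eqref{eq:rate} has exact order
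\[
 \begin{cases}
  1,&1<p<2,\\
  (\log T)^{-1/4},&p=2,\\
  T^{-(p-2)/(4p)},&p>2.
 \end{cases}
\]
For \(p<2\), every bounded schedule admits an instance in \(\cC_3^p\) on which
\(\inf_t\norm{\nabla f(x_t)}>0\) with probability at least \(1/2\).
\end{corollary}

\appendix

\section{Comparison with Adam}

We use the standard device of a predictable proxy denominator; see, for
example, \cite{defossez}.

\begin{proof}[Proof of Proposition~\ref{prop:adam}]
Fix a time and a coordinate, write \(g=\nabla+\xi\), and put
\[
 d=\frac1{\eps+\sqrt{v_{t,i}}},
 \qquad
 \bar d=\frac1{\eps+\sqrt{\beta_2v_{t-1,i}+\rho\nabla^2}}.
\]
Then \(\abs{1/d-1/\bar d}\le\sqrt\rho\abs\xi\).  This gives
\(\abs{d-\bar d}\le\bar d\sqrt\rho\abs\xi/\eps\) and, by Jensen's inequality,
\(\E_td\ge\eps\bar d/(1+\eps)\).  Consequently,
\begin{align*}
 \E_t[\nabla dg]
 &\ge\frac{\eps}{1+\eps}\bar d\,\nabla^2
 -\frac{\sqrt\rho\,\sigma_i^2}\eps\bar d\,\abs\nabla
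 \ge c\bar d\,\nabla^2-C\rho\sigma_i^2,\\
 \E_t(dg)^2&\le C(\bar d\,\nabla^2+\sigma_i^2).
\end{align*}
Let \(\bar D_t\) be the diagonal matrix of the proxies.  For small \(\eta_0\),
smoothness yields
\[
 \E f(x_{t+1})\le\E f(x_t)
 -c\eta\,\E\langle\nabla_t,\bar D_t\nabla_t\rangle+C(\eta\rho+\eta^2).
\]
The last term is \(O(1/T)\).  Hence
\(\sum_{t\le T}\E\langle\nabla_t,\bar D_t\nabla_t\rangle\le C\sqrt T\), and
\(\E\norm{\nabla_t}^2\le2\E[f(x_t)-\inf f]\le C\) for \(t\le T\).  The latter
bound gives \(\sum_i\E v_{t,i}\le C\), so \(\E\norm{\bar D_t^{-1}}\le C\).  By
Cauchy--Schwarz, \(\sum_{t\le T}\E\norm{\nabla_t}\le CT^{3/4}\).
\end{proof}

\section{Other moment assumptions}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Replace the two values in \eqref{eq:noise} by \(-t^{1/p}/8\) and
\(t^{1/p-1}/4\), keeping their probabilities.  This noise is centered and has
\(L^p\) norm at most \(2^{1/p}/8+1/4\le1/2\).  Reservoir noise is bounded, so
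the instances belong to \(\cC^p\).  The proof of \eqref{eq:pathwise} now gives
\[
 (u_t)_+\le\bar u_t:=C(\mu+t^{1/p-1})L_t^{-1/p}.
\]
Since \(2/p<2\), \eqref{eq:age-law} implies \(\E L_t^{-2/p}\le Ct^{-2/p}\).
Thus \(\E\bar u_t^2\le C(\mu^2t^{-2/p}+t^{-2})\).  In the proof of
Theorem~\ref{thm:rate} we get \(\E A\le C(\mu^2N_p+1)\), where
\(N_p=\sum_{t\le T}t^{-2/p}\).  Taking \(\mu=\kappa N_p^{-1/4}\) proves all
three lower bounds.

For \(p<2\), the matching upper bound is \(\norm{\nabla f(x_1)}\le\sqrt2\).
The case \(p=2\) is Theorem~\ref{thm:rate}.  For \(p>2\), we have
\(\cC^p\subseteq\cC\), and Minkowski's inequality gives
\(\E\norm{g_t-\nabla_t}^p\le1\).  Take \(\eta_t=\eta_*/\sqrt T\).  Then
\[
 \E W_t\le\eps+\E\max_{s\le T}\norm{g_s}\le CT^{1/p}
 \qquad(t\le T),
\]
and \eqref{eq:weights} with \(\nu_t=1/T\) gives the rate
\(T^{-(p-2)/(4p)}\).

Finally, let \(p<2\) and let the schedule be bounded.  Since \(\bar u_t\) is
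nonincreasing, for every \(n\),
\[
 \sum_{t\le n}\eta_t(u_t)_+
 \le\sqrt{Q_n}\Bigl(\sum_{k\ge0}2^k\bar u_{2^k}^2\Bigr)^{1/2}.
\]
The series has mean at most \(C\sum_k(2^{k(1-2/p)}+2^{-k})<\infty\).  For a
small constant \(\mu\), Markov's inequality and Lemma~\ref{lem:ratchet} give
\eqref{eq:survival} for \(T=\infty\) with probability at least \(1/2\).
\end{proof}

\end{document}
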